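# The Price of Decoding Quickly: The Exact Scalar of Nonadaptive Splitting at Every Sub-$n$ Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonadaptive splitting, persons are the leaves of a forest and a random hash assigns every node to tests. Wang, Gabrys, and Guruswami showed that splitting finds $k$ infected persons among $n$ with about $\ln(2)^{-2}k\ln n$ tests, and asked how far the scalar can be lowered. We answer this question for splitting designs. Let the tests be noiseless and the $k=n^\theta$ infected persons uniformly random. For $0\le\tau<1/\theta-1$, the least scalar compatible with $k^{1+\tau+o(1)}$ decoding operations is the value of an explicit linear program with four constraints. In particular, splitting reaches the information-theoretic optimum with $k^{1+o(1)}$ operations if and only if $\theta\ge0.529\ldots$. It does so with $k^{1.553}$ operations for every $\theta$, and it cannot do so with $k^{3/2}$ operations when $\theta\le0.409$. The lower bound concerns splitting designs with a truly random hash. It charges only for hash calls, and it survives a precomputed table of $n^{1-\theta\tau-\delta}$ bits for any fixed $\delta>0$.

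## I. Introduction

Group testing (GT) looks for $k$ infected persons among $n$ by testing pools [1]. When $k=n^\theta$ and all pools are fixed in advance, a random infected set can be recovered from a scalar times $k\ln n$ tests. Coja-Oghlan, Gebhard, Hahn-Klimroth, and Loick [2] proved that the best scalar is
$$\sigma_0(\theta):=\max\Bigl\{\frac{1-\theta}{\ln2},\ \frac{\theta}{\ln(2)^2}\Bigr\},$$
and attained it with a decoder named SPIV. The simpler decoders COMP and DD attain $\ln(2)^{-2}$ and $\max(\theta,1-\theta)\ln(2)^{-2}$, respectively [3]. All three inspect every person.

Cheraghchi–Nakos [4] and Price–Scarlett [5] showed that this is unnecessary. Their splitting scheme (PCNS) tests whole subtrees of persons and searches from the roots down, using $O(k\ln n)$ tests and operations. Wang, Gabrys, and Guruswami [6] brought its scalar down to that of COMP, and to that of DD with quadratic complexity. They left open how much lower it can go.

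We determine the best scalar $\sigma(\theta,\tau)$ of splitting for each budget of $k^{1+\tau}$ operations. See Tables I and II.

**Table I.** Scalars and complexities, for fixed $\varepsilon>0$.

| scheme | scalar | decoding complexity |
|---|---|---|
| PCNS [4], [5] | not optimized | $O(k\ln n)$ |
| [6, Theorem 1] | $\ln(2)^{-2}+\varepsilon$ | $O(k\ln n)$ |
| [6, Theorem 2], $\theta<1/2$ | $(1-\theta)\ln(2)^{-2}+\varepsilon$ | $O(k^2\ln n)$ |
| SPIV [2] | $\sigma_0(\theta)+\varepsilon$ | polynomial in $n$ |
| Theorem 1 | $\sigma(\theta,\tau)+\varepsilon$ | $O(k^{1+\tau+\varepsilon})$ |

**Table II.** Scalars to two decimals.

| $\theta$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 |
|---|---|---|---|---|---|---|
| COMP | 2.08 | 2.08 | 2.08 | 2.08 | 2.08 | 2.08 |
| DD | 1.87 | 1.67 | 1.46 | 1.25 | 1.04 | 1.25 |
| $\sigma(\theta,0)$ is at most | 1.38 | 1.31 | 1.24 | 1.18 | 1.12 | 1.25 |
| $\sigma_0(\theta)$ | 1.30 | 1.15 | 1.01 | 0.87 | 1.04 | 1.25 |

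Speed costs tests for the following reason. Two siblings differ only in the tests drawn by their leaves. If these tests are too few, some infected person can be exchanged with a healthy sibling without changing any outcome. With half of the tests positive, this forces $\frac12\log_2k$ tests per leaf. But a decoder can use a leaf's tests only after it has decided to look at that leaf. A fast decoder looks at few leaves, so it must nearly know the answer from the inner nodes, and the information in the leaf tests is wasted. Our linear program accounts exactly for this waste.

Several ideas are borrowed. Spatial coupling, weighted scores, and a final cleanup based on expansion come from SPIV [2]; see also [7]. Searching a tree by likelihood is sequential decoding, whose computational limits for a single sender go back to Jacobs and Berlekamp [8]. Bounding the probability of masking by positive correlation follows [9], [2]. Bounding oracle calls by an encoding argument [10], and removing a table by repeated trials (see [11]), are standard in cryptography. Splitting with noise is studied in [12], [13], and the latter conjectures a different tradeoff between tests and time, caused by the noise.

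Section II gives the model and the results. Section III describes our strategy and Section IV analyzes it. Section V proves the lower bound. Section VI locates where splitting meets $\sigma_0$.

## II. Problem Statement and Main Results

Fix $\theta\in(0,1)$ and let $k=n^\theta$, ignoring rounding. The infected set $S$ is a uniformly random $k$-subset of the $n$ persons. There are $m$ nonadaptive, noiseless tests. The decoder knows $k$ and must output $S$ exactly.

A *splitting design* consists of at most $k$ rooted trees whose leaves are the persons. To avoid divisibility issues, $o(n)$ leaves may be vacant. Within a tree, nodes of equal depth have equally many children. Every node $v$ draws a set of tests $\mathrm{Hash}(v)$. These sets are independent. The law of $\mathrm{Hash}(v)$ depends only on the tree and depth of $v$, and is otherwise arbitrary. A person joins the tests drawn by its leaf and by all ancestors of that leaf. PCNS and both schemes of [6] are splitting designs.

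The decoder knows the forest, the laws, and the outcomes. It learns $\mathrm{Hash}(v)$ by a *call*, which costs at least one operation. The error probability is over $S$ and the hash.

We describe a test by two numbers $0\le q\le u\le1$. Here $q$ is the probability that the test is negative, and $u$ is the probability that no infected person enters it through a leaf. With $h$ the binary entropy in nats, put
$$J:=u\,h(q/u),\qquad P:=\ln(u)\ln(1-q),\qquad Q:=\ln(q)\ln(1-q).$$
These functions extend continuously to the closed triangle. Define $\sigma(\theta,\tau)$ as the least total mass of a measure $\mu$ on the triangle such that
$$\int h(q)\,d\mu\ge1-\theta,\tag{1}$$
$$\int Q\,d\mu\ge\theta,\tag{2}$$
$$\int P\,d\mu\ge\theta/2,\tag{3}$$
$$\int J\,d\mu\ge I:=1-\theta-\theta\tau.\tag{4}$$
Constraints (1) and (2) alone give $\sigma_0$. Constraint (3) separates siblings, and (4) lets the decoder find the right leaves in time. Throughout, $0\le\tau<1/\theta-1$. This says that the budget is sub-$n$, or equivalently that $I>0$.

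**Theorem 1** (Attaining $\sigma$). Fix such $\theta$ and $\tau$, and $\varepsilon>0$. For large $n$, there is a splitting design that

- (a) performs $m\le(\sigma(\theta,\tau)+\varepsilon)k\ln n$ tests,
- (b) has a decoder that uses $O(k^{1+\tau+\varepsilon})$ operations and no precomputed table, and
- (c) recovers $S$ with probability $1-o(1)$.

**Theorem 2** (Splitting cannot beat $\sigma$). Fix such $\theta$ and $\tau$, and $\delta>0$. Suppose that a splitting design with $m$ tests has a decoder that

- (a) makes at most $k^{1+\tau}$ calls,
- (b) may compute without limit and may read a table of $n^{1-\theta\tau-\delta}$ bits, prepared from all hash values before $S$ is drawn, and
- (c) recovers $S$ with probability $1-o(1)$.

Then $m\ge(\sigma(\theta,\tau)-o(1))k\ln n$.

Adding mass at $(u,q)=(1,1/2)$ shows that $\sigma$ is Lipschitz in $\tau$. Letting $\varepsilon\to0$ slowly, we conclude that $\sigma(\theta,\tau)$ is the exact scalar of splitting with $k^{1+\tau+o(1)}$ operations.

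**Corollary 3** (Attaining the optimal code rate). We have $\sigma(\theta,\tau)=\sigma_0(\theta)$ if and only if $\tau\ge\tau^*(\theta)$, where $\tau^*$ is as follows. Put
$$\theta_0:=\frac{\ln2}{1+\ln2}\approx0.409,\qquad\theta_1:=\Bigl(1+\frac{h(2^{-1/2})}{\sqrt2\,\ln(2)^2}\Bigr)^{-1}\approx0.529.$$

- (a) For $\theta\ge\theta_1$, $\tau^*=0$.
- (b) For $\theta_0\le\theta\le\theta_1$, $\tau^*=1/\theta-1/\theta_1$.
- (c) For $\theta\le\theta_0$, $\tau^*$ increases with $\theta$, and $1/2<\tau^*\le1/\theta_0-1/\theta_1<0.553$.

Theorem 2 says nothing about designs that are not splitting designs, or about larger tables. At $\tau=0$ our decoder takes $k^{1+o(1)}$ operations, so the decoder of [6, Theorem 1] remains faster by a subpolynomial factor.

## III. The Strategy for Theorem 1

### A. Choosing the parameters

By compactness and Carathéodory's theorem, some optimal $\mu$ has finitely many atoms, all with $0<q<1$. We omit $d\mu$ from integrals. For an atom, put
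$$\nu:=-\ln q,\qquad a:=-\ln u,\qquad\ell:=-\ln(1-q),$$
so that $Q=\nu\ell$ and $P=a\ell$. For $0\le s<\nu$, define
$$\iota(s):=-e^{-s}\ln(1-qe^s)=\sum_{i\ge1}\frac{q^ie^{(i-1)s}}{i}.$$
This function increases strictly from $\iota(0)=\ell$. Differentiating $J$ in $a$ gives
$$J=\int_a^\nu\iota(s)\,ds\ge Q-P,\qquad h-J=\int_0^a\iota(s)\,ds\ge P.\tag{5}$$
The logarithmic mean is at most the arithmetic mean, so
$$\frac hQ=\frac q\ell+\frac{1-q}\nu\le\frac{2-q}2+\frac{1+q}2=\frac32.\tag{6}$$

**Lemma 4.** We may assume that $\int(Q-P)\le I\le2\int(Q-P)$.

*Proof.* Changing the $a$'s does not affect the mass, (1), or (2). If the first inequality fails, increase the $a$'s continuously until it is an equality. Then (3) is preserved, and (4) follows from (5).

If the second fails, decrease the $a$'s continuously, which preserves (4). Stop when it is an equality or when (3) is tight. In the latter case $\int P\le\frac12\int Q$, so (5) and (6) give $I\le\int J\le\int(\frac32Q-P)\le2\int(Q-P)$. Thus equality has been reached in either case. ∎

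Fix a small $\varepsilon>0$ and an integer $D\ge2/(\varepsilon\theta)$. Put
$$\beta:=\frac ID,\quad j:=\frac1D\int J,\quad w:=\frac1D\int(Q-P),\quad j':=\int(h-J),\quad w':=\int P.$$
These constants are positive and satisfy
$$w\le\beta\le\min(j,2w),\qquad Dj+j'\ge1-\theta,\qquad Dw+w'\ge\theta,\qquad2w'\ge\theta.\tag{7}$$
Implied constants below may depend on all fixed parameters.

### B. The forest and the tests

Let
$$d:=\lceil\ln^8n\rceil,\qquad B:=\lfloor n^\beta\rfloor,\qquad\rho:=\Bigl\lfloor\frac{dn}{(1+\varepsilon)kB^D}\Bigr\rfloor=\Theta(dk^\tau).$$
Each root has $\rho$ children, which form level $0$. Each node on levels $0,\dots,D-1$ has $B$ children. Each node on level $D$ has one child, a leaf, on level $D+1$. Levels $1,\dots,D$ are the *inner* levels. A tree holds $(1-o(1))d/(1+\varepsilon)$ infected persons on average.

Let $r$ be a large constant, and group the trees into *blocks* of $C:=\lceil r/\varepsilon\rceil$. Fill the last block with vacant leaves, treated as healthy persons. Blocks use disjoint tests and are decoded separately, so we describe one block, with trees $c=1,\dots,C$.

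For each atom, say of mass $\mu_0$, and each inner level, create $\lceil(1+4\varepsilon)\mu_0\nu\ln(n)/(rD)\rceil$ *layers*. A layer has $C+r-1$ *arrays*, numbered $2-r,\dots,C$, each consisting of $\lceil rd/\nu\rceil$ tests.

A layer provides $r$ *slots*, with *positions* $s=i\nu/r$ for $0\le i<r$. Every leaf gets its own copy of the slots with $s<a$. Every node on the layer's level gets its own copy of the slots with $s\ge a$. In tree $c$, a slot of position $i\nu/r$ chooses a uniformly random test in array $c-i$, independently of everything else. The tests chosen by the slots of $v$ form $\mathrm{Hash}(v)$.

This is a splitting design. A root-to-leaf path has $L=O(\ln n)$ slots, all in different arrays. Array $c-i$ is used by at most $i$ trees before tree $c$, and by at most $r-i$ trees from tree $c$ onward.

The Riemann sums of a monotone integrable function converge. So by (5), we can fix $r$ so large that, summing over the slots of any inner node,
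$$\sum\iota(s)\ge(1+3\varepsilon)j\ln n,\qquad\sum\ell\ge(1+3\varepsilon)w\ln n,\tag{8}$$
and the same holds for any leaf with $j'$ and $w'$.

### C. Number of tests

There are $(1+\varepsilon+o(1))k/(dC)$ blocks. Each has at most $(1+4\varepsilon+o(1))(C+r)d\,\sigma\ln n$ tests. Hence $m\le(1+O(\varepsilon))\sigma k\ln n$, with an absolute implied constant.

### D. Phase I: grow-and-prune with scores

Call a node *positive* if all its slots lie in positive tests. Call a person a *survivor* if all its tests are positive. The decoder maintains a set $\hat S$ of survivors, initially empty. A positive test is *explained* if it contains a member of $\hat S$, and *unexplained* otherwise.

Give a slot of position $s$ the weight $\lambda(s):=-\ln(1-qe^s)$. The *score* of a positive node is the total weight of its slots in unexplained tests. Other nodes score $-\infty$.

Process the trees in order. In each tree, start a watch list with level $0$. Repeatedly replace the list by those children of its nodes that score at least $(1+2\varepsilon)j\ln n$, using $j'$ in place of $j$ for leaves. Add the remaining leaves to $\hat S$, and move on to the next tree.

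### E. Phase II: add-and-drop

Let $\kappa:=\gamma\ln n$, where $\gamma>0$ is a small constant chosen in Section IV-C. Let $U$ be the set of unexplained tests. Repeat the following.

1. If some person is the only member of $\hat S$ in at most $\kappa$ of its tests, *drop* it from $\hat S$.
2. Otherwise, if $U$ is empty, stop and output $\hat S$.
3. Otherwise, find a survivor that lies in at least $3\kappa$ tests of $U$, and *add* it.

Step 3 is a tree search. Call a node an *anchor* if it is on level $0$, lies on the path of a member of $\hat S$, or has at least $3\kappa$ slots in $U$. The search with *patience* $p$ grows all trees of the block from level $0$. It discards nodes that are not positive. It also discards inner nodes that end a run of more than $p$ consecutive non-anchors. It checks every leaf that it reaches. Try $p=0,1,\dots,D$ until a suitable survivor appears.

## IV. Analysis to Prove Theorem 1

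As in [6], we bound a wrong-answer (WA) event and a time-limit-exceeded (TLE) event. A node is *infected* if its subtree contains an infected person, and *innocent* otherwise. The slots of infected nodes are *infected slots*.

### A. Typical events

We say *overwhelmingly* for "with probability $1-n^{-\omega(1)}$." We often use that a hypergeometric variable, or a sum of independent indicators, with mean at most $z$ reaches an integer $t$ with probability at most $z^t/t!$.

**Lemma 5.** With probability $1-o(1)$, the following hold in all blocks.

- (i) Each tree has at most $d$ infected persons. Each inner node has $O(1)$ below it.
- (ii) Each test receives at most $\ln n$ infected slots.
- (iii) For every array and every $c$, suppose that the first $c$ trees put $\alpha$ infected slots per test into the array. Then they miss a fraction $e^{-\alpha}\pm d^{-1/3}$ of its tests.
- (iv) Each node on levels $0,\dots,D-1$ has at most $n^w$ positive children.
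- (v) For every set $E$ of at most $\sqrt d$ nodes, at most $|E|\ln(n)/\sqrt{\ln\ln n}$ slots of $E$ share a test with another slot of $E$.

*Proof.* The first part of (i) is a Chernoff bound. A level-$1$ node has at most $n^{-\beta}$ infected persons on average, so it has $\lceil2/\beta\rceil$ or more with probability at most $n^{-2}$. Given (i), a test receives at most $\nu$ infected slots on average, so (ii) holds overwhelmingly. So does (iii), by the bounded-differences inequality applied to $O(d)$ slots.

By (i) and (iii), the positive fraction of an array is at most $e^{-\ell}+d^{-1/3}$. Note that $Ld^{-1/3}\to0$. Given the infected slots, (8) therefore shows that innocent nodes are positive independently, with probability at most
$$2n^{-(1+3\varepsilon)w}\ \text{ for inner nodes},\qquad2n^{-(1+3\varepsilon)w'}\ \text{ for leaves}.\tag{9}$$
Since $B\le n^{2w}$, (iv) holds overwhelmingly.

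For (v), expose the at most $L|E|$ slots of $E$ one by one. Each lands in a test already chosen by $E$ with probability $O(|E|/d)=O(d^{-1/2})$. A violation requires at least $|E|\ln(n)/(2\sqrt{\ln\ln n})$ such landings. This has probability at most
$$2^{L|E|}\exp\bigl(-\Omega(|E|\ln(n)\sqrt{\ln\ln n})\bigr),$$
which beats the union bound over at most $n^{2|E|}$ sets. ∎

From now on, we bound the probabilities of bad events intersected with (i)–(v).

### B. WA analysis of Phase I: how many mistakes remain?

**Lemma 6.** With probability $1-o(1)$, every watch list in Phase I has size $O(dk^\tau)$. Moreover, every tree contributes at most $\ln n$ healthy persons to $\hat S$ and loses $O(\ln^3n)$ infected ones.

*Proof.* Induct on the tree $c$. We show that each step succeeds overwhelmingly.

First consider the innocent nodes of tree $c$. Condition on $S$, on all infected slots, and on all slots of earlier trees. This fixes the outcomes and the current $\hat S$, and leaves the innocent slots of tree $c$ independent and uniform.

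Consider the array of a slot of position $s$. Earlier trees put $\alpha\le s$ infected slots per test into it, and the other trees put $\alpha'\le\nu-s$. Each earlier mistake affects at most one of its tests. By (iii), up to errors $O(d^{-1/3})$, the explained fraction is $1-e^{-\alpha}$ and the unexplained fraction is
$$e^{-\alpha}(1-e^{-\alpha'})\le e^{-\alpha}e^{-\lambda(s)}.$$
So an innocent node has $\mathbf E\,e^{\text{score}}\le(1+O(d^{-1/3}))^L\le2$. It passes with probability at most $2n^{-(1+2\varepsilon)j}$, or $2n^{-(1+2\varepsilon)j'}$ if it is a leaf.

Let $Z_i$ be the list size on level $i$, so $Z_0=\rho$. Overwhelmingly,
$$Z_i\le2d+n^{\beta-j}Z_{i-1}\qquad(1\le i\le D).$$
By (7), every $Z_i$ is $O(dk^\tau)$, and $Z_D=O(d)(1+n^{1-\theta-Dj})=O(dn^{j'})$. The expected number of healthy leaves that pass is thus less than $1$. Overwhelmingly, at most $\ln n$ pass.

Next consider the infected nodes. Call one *weak* if it would fail its threshold when $\hat S$ is exactly the infected set of the earlier trees. Condition only on $S$ and on the infected slots of earlier trees. These hypothetical scores are then independent across nodes. Each is a sum of $O(\ln n)$ independent bounded terms, with mean at least
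$$\sum e^{-s}\lambda(s)-o(1)=\sum\iota(s)-o(1).$$
By (8) and Hoeffding's inequality, a node is weak with probability $n^{-\Omega(1)}$. Overwhelmingly, at most $\ln n$ nodes are weak.

An infected node that is not weak can fail only by sharing a test with a healthy member of $\hat S$. By (ii), there are $O(\ln^3n)$ such nodes. By (i), each failing node loses $O(1)$ infected persons. ∎

### C. Bright and dark nodes

Let $x$ be infected. A slot on its path is *clean* if its test receives no infected slot from a node off that path. An inner node or leaf on the path is *bright* for $x$ if it has at least $4\kappa$ clean slots, and *dark* otherwise.

Condition on $S$ and on the infected slots off the path. Each slot on the path fails to be clean independently, with probability at most $e^{-\ell}+d^{-1/3}$. Choosing fewer than $4\kappa$ slots to exempt costs a factor $n^{O(\gamma\ln(1/\gamma))}$. By (8), we can fix $\gamma$ so small that the nodes of the path are dark independently, with probability at most
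$$n^{-w}\ \text{ for inner nodes},\qquad n^{-(1+\varepsilon)w'}\ \text{ for the leaf}.\tag{10}$$

**Lemma 7.** With probability $1-o(1)$, every infected $x$ has a bright node whose subtree contains no other survivor.

*Proof.* Let $i\ge1$ be the first level on which the subtree of $x$'s node contains no other survivor. Then $i\le D$. Failure means that levels $i,\dots,D+1$ are all dark. For a fixed $i$, this darkness has probability at most
$$n^{-(D+1-i)w-(1+\varepsilon)w'}.\tag{11}$$
If $i=1$, this is at most $n^{-\theta-\varepsilon w'}$ by (7). If $i>1$, then $x$'s node on level $i-1$ has another survivor below it. There are two cases.

Suppose that this node has another infected person below it. That event depends only on $S$, and its probability is at most $B^{D+1-i}k/n\le n^{-(i-1)\beta}\le n^{-(i-1)w}$. Multiplying by (11) again gives at most $n^{-\theta-\varepsilon w'}$.

Otherwise, the other survivor's nodes on levels $i,\dots,D+1$ are all innocent. Given the infected slots, (9) bounds the probability that such a survivor exists by $n^{(D+1-i)(\beta-w)-w'}$. Multiplying by (11), and using $\beta\le2w$ and $2w'\ge\theta$, gives at most $n^{-\theta-\varepsilon w'}$ once more.

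A union bound over $x$ and $i$ finishes the proof. ∎

### D. WA analysis of Phase II

Work in one block, and let $S$ be its infected set. Put $M:=S\setminus\hat S$, $F:=\hat S\setminus S$, and $f:=|M|+|F|$.

**Lemma 8.** Suppose that the events of Lemmas 5–7 hold. Then Phase II makes $O(\ln^3n)$ moves, keeps $f=O(\ln^3n)$, and can stop only at $\hat S=S$. Whenever Step 3 is reached, some $x\in M$ is eligible to be added and all its bright nodes are anchors.

*Proof.* Assume for now that $f\le\sqrt d/(D+1)$. Let $E$ consist of the inner nodes and leaves on the paths of $M\cup F$. Call a slot of $E$ *crowded* if it shares a test with another slot of $E$. By (v), only $o(f\kappa)$ slots are crowded.

Let $v$ lie on the path of some $x\in M$ but on no path of $\hat S$. We claim that
$$\text{every clean, uncrowded slot of }v\text{ lies in }U.\tag{12}$$
A member of $F$ in its test would make the slot crowded. An infected member of $\hat S$ would enter the test through an infected node other than $v$. That node is off the path of $x$, because the path has at most one slot per array. This would contradict cleanliness, so (12) holds.

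The bright nodes from Lemma 7 are distinct for distinct $x\in M$, and they lie on no path of $\hat S$. Hence
$$|U|\ge4\kappa|M|-o(f\kappa).\tag{13}$$
Define $\Psi:=|U|+2\kappa(|\hat S|-|S|)$. By (13), $\Psi\ge\kappa f$. After Phase I, $\Psi\le(L+2\kappa)f=O(\ln^4n)$. Each move lowers $\Psi$ by at least $\kappa$ and changes $f$ by one. By induction, $f=O(\ln^3n)$ throughout, which justifies our assumption, and there are $O(\ln^3n)$ moves.

Now suppose that $f>0$ and no drop is available. If the only member of $\hat S$ in a test belongs to $F$, then that test is positive and so contains a member of $M$. Thus $\kappa|F|\le L|M|$, and $f=O(|M|)$. By (13), $U$ is nonempty, so the decoder does not stop.

By (i), each crowded slot lies on $O(1)$ paths of $M$. So some $x\in M$ has at most $\kappa$ crowded slots on its path. By (12), each bright node of $x$ either lies on a path of $\hat S$ or has at least $3\kappa$ slots in $U$. The node from Lemma 7 is of the second kind, so $x$ is eligible. ∎

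### E. TLE analysis: how patient must the search be?

By Lemma 6, Phase I takes $k^{1+\tau}n^{\beta+o(1)}$ operations.

For Phase II, let $g$ be the length of the longest run of consecutive dark inner nodes on an infected path of the block. By Lemma 8, every search succeeds with patience at most $g$.

There are $O(dk^\tau)$ anchors. To see this, it suffices to show that fewer than $|M|$ nodes off the paths of $M$ have $3\kappa$ slots in $U$. Every test of $U$ contains a member of $M$. So $|M|$ such nodes, together with the paths of $M$, would violate (v).

Every inner node kept by the search is at most $p$ positive steps below an anchor. By (iv), the search keeps $O(dk^\tau n^{pw})$ nodes, and it examines at most $B$ children of each. So Phase II costs $k^\tau n^{\beta+gw+o(1)}$ operations in this block.

By (10), $\Pr\{g\ge p\}\le CdD\,n^{-pw}$. The cost of a long dark run is therefore offset by its rarity:
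$$\mathbf E\,n^{gw}=O(d).$$
Sum over the blocks and apply Markov's inequality. With probability $1-o(1)$, the total cost is at most $k^{1+\tau}n^{2\beta}\le k^{1+\tau+\varepsilon}$.

### F. Section wrap up

Stop the decoder if it exceeds this budget. The WA and TLE probabilities both vanish, and Section III-C bounds the number of tests. Rescaling $\varepsilon$ proves Theorem 1.

## V. Analysis to Prove Theorem 2

We may assume that $m=O(k\ln n)$, that $\delta<I$, and that the decoder is deterministic. We will extract from the design a measure of mass $m/(k\ln n)$ that satisfies (1)–(4) up to $o(1)$.

### A. Public and private tests

Call a node *private* if its subtree has only one leaf, and *public* otherwise. The *private set* of a person consists of the tests drawn by its private nodes. Its *public set* is defined likewise.

Fix the public hash values so that the error probability remains $o(1)$, and give them to the decoder. Let one call reveal all private values of a person. The private values of the persons in one tree are i.i.d.

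Outside trees with a single leaf, the leaves fall into groups of size at least two with the same public ancestors. Order each group cyclically. This assigns to all but $o(n)$ persons $x$, injectively, a *twin* $x'\ne x$ with the same public set.

Call a test *large* if it contains more than $\ln^2n$ infected persons on average, over $S$ and the private values. Large tests are overwhelmingly positive. Remove them from all public and private sets. If a set still has more than $\ln^5n$ tests, call it *oversized* and replace it by the empty set. The results are the *trimmed* sets. Before this replacement the average size was $O(\ln^3n)$. So the expected fraction of persons with an oversized set is $O(\ln^{-2}n)$.

For each test $t$, define
$$a_t:=\tfrac kn\,\#\{x:t\text{ is in the trimmed private set of }x\},$$
$$\nu_t:=\tfrac kn\,\#\{x:t\text{ is in a trimmed set of }x\}.$$
Put $u_t:=e^{-a_t}$ and $q_t:=e^{-\nu_t}$. Our measure is
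$$\mu:=\frac1{k\ln n}\sum_t\mathrm{Law}(u_t,q_t).$$

Let $Y_t$ indicate that $t$ is in a trimmed set of an infected person. Let $V_t\le Y_t$ indicate the same for trimmed private sets. A fixed set of $\nu n/k$ persons avoids $S$ with probability $e^{-\nu}+o(1)$, uniformly in $\nu$. Also, $a_t$ and $\nu_t$ have variance at most $(k/n)\ln^2n=o(1)$. By uniform continuity, uniformly in $t$,
$$\mathrm H(Y_t\mid\text{hash})=\mathbf E\,h(q_t)+o(1),\qquad\mathrm H(Y_t\mid V_t)=\mathbf E\,J(u_t,q_t)+o(1).\tag{14}$$

Given the hash, the outcomes are determined by $Y$, by the infected persons with oversized sets, and by the outcomes of large tests. The last two have entropy $o(k\ln n)$. So Fano's inequality and (14) give (1) up to $o(1)$.

### B. WA analysis: constraints (2) and (3)

Generate $S$ in two steps. Let $\eta:=\ln^{-6}n$, and put each person in $S_0$ independently with probability $(1-\eta)k/n$. With probability $1-o(1)$, we have $|S_0|\le(1-\eta/2)k$. Complete $S_0$ to a uniformly random $k$-superset $S$, or draw $S$ afresh if $|S_0|>k$.

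With probability $1-o(1)$, the hash has the following four properties.

- The conditional error probability is $o(1)$.
- Only $o(n)$ persons have an oversized set.
- Every $\nu_t$ is at most $2\ln^2n$.
- With conditional probability $1-o(1)$, $S_0$ meets every large test.

Fix such a hash and a constant $\zeta>0$. Suppose, for contradiction, that one of the following holds:
$$2\sum_tP(u_t,q_t)\le(1-3\zeta)k\ln k,\qquad\sum_tQ(u_t,q_t)\le(1-3\zeta)k\ln k.$$
In the first case, let $R_x$ be the union of the trimmed private sets of $x$ and $x'$. In the second, let $R_x$ be the union of the two trimmed sets of $x$. In both cases $|R_x|\le2\ln^5n$, and double counting gives
$$\frac1n\sum_x\sum_{t\in R_x}-\ln(1-q_t)\le(1-3\zeta)\ln k.\tag{15}$$

Call $x$ *regular* if it has a twin, neither of them has an oversized set, and $\nu_t\ge\ln^{-2}n$ for all $t\in R_x$. Tests with smaller $\nu_t$ involve at most $m(n/k)\ln^{-2}n=o(n)$ persons. So $(1-o(1))n$ persons are regular.

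A regular $x$ is *masked* if every test of $R_x$ is in a trimmed set of some member of $S_0\setminus\{x,x'\}$. For one test, this has probability at least
$$1-e^{-(1-2\eta)\nu_t}\ge(1-2\eta)(1-q_t).$$
Increasing events of independent bits are positively correlated (Harris's inequality). So $x$ is masked with probability at least $\frac12\prod_{t\in R_x}(1-q_t)$. By (15) and Jensen's inequality, the number $Z$ of masked persons satisfies
$$\mathbf EZ\ge nk^{-1+2\zeta}.$$

Next we show that $Z$ is concentrated. Let $Z_z$ be its value when $z$ is removed from $S_0$. The Efron–Stein inequality [14] gives $\operatorname{Var}Z\le\mathbf E\sum_z(Z-Z_z)^2$. Removing $z$ affects only those $x$ for which $R_x$ meets a trimmed set of $z$. Hence
$$0\le Z-Z_z\le O(\ln^7n)\,n/k.$$
For each masked $x$, at most $|R_x|$ single removals can unmask it, so $\sum_z(Z-Z_z)\le2Z\ln^5n$. Therefore
$$\operatorname{Var}Z\le O(\ln^{12}n)\,(n/k)\,\mathbf EZ=o\bigl((\mathbf EZ)^2\bigr).$$

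Whether $x$ is masked is independent of whether $x$ or $x'$ is in $S_0$. So, with probability $1-o(1)$, the set $W$ of masked $x$ with $x,x'\notin S_0$ has size at least $nk^{-1+\zeta}$.

Now complete $S_0$ to $S$. The hypergeometric variable $|S\cap W|$ has a mean that tends to infinity and is $o(|W|)$. The expected number of $x\in S\cap W$ with $x'\in S$ is smaller than this mean by a factor $O(k/n)$. So, with probability $1-o(1)$, there are $x\in S\cap W$ with $x'\notin S$, and $x''\in W\setminus S$.

In the first case, exchanging $x$ for $x'$ changes no outcome. In the second, exchanging $x$ for $x''$ changes none. Even a decoder that knows the entire hash then errs with probability at least $1/2-o(1)$, a contradiction.

Since $P,Q\ge0$ and $\zeta$ is arbitrary, averaging over the hash gives (2) and (3) up to $o(1)$.

### C. TLE analysis: constraint (4)

Suppose that (4) fails by a constant for infinitely many $n$. By (14), for some $\zeta>0$ we then have $\sum_t\mathrm H(Y_t\mid V_t)\le(I-4\zeta)k\ln n$. Let $\pi_t$ be the conditional law of $Y_t$ given $V_t$. By Markov's inequality, with probability at least $\zeta$,
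$$\prod_t\pi_t(Y_t\mid V_t)\ge n^{-(I-3\zeta)k}.\tag{16}$$

Make the decoder call every person it outputs, and never repeat a call. It then makes at most $T:=2k^{1+\tau}$ calls. A *trial* draws $S$ and runs the decoder. The trial is *won* if all of the following hold:

- the output is $S$;
- (16) holds;
- all large tests are positive;
- at most $\zeta k/2$ infected persons have oversized public sets.

A trial is won with probability at least $\zeta/2$.

Run $N:=\lceil n^{I-\delta}\rceil$ trials with one hash and independent infected sets. By Jensen's inequality, all are won with probability at least $(\zeta/2)^N$. The table has at most $Nk$ bits. So we can replace it by one fixed string, independent of the hash, and still have
$$\Pr\{\text{all trials are won}\}\ge2^{-Nk}(\zeta/2)^N.\tag{17}$$

With this fixed string, condition on the earlier trials, all won: on their infected sets and on the answers to their calls. The set $X$ of persons called so far contains those infected sets, and $|X|\le NT\le4n^{1-\delta}$. The private values outside $X$ keep their original independent laws. We claim that the next trial is won with probability $n^{-\Omega(k)}$.

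First, $|S\cap X|>\zeta k/2$ has probability at most $2^k(4n^{-\delta})^{\zeta k/2}=n^{-\Omega(k)}$.

For the remaining case, generate the private values outside $X$ as follows. Give each tree two tapes of i.i.d. private values, independent of $S$. If the tree has $i$ infected persons outside $X$, compute the outcomes from the first $i$ entries of its first tape. Hand these entries to the infected persons in the order in which the decoder calls them. Answer calls to healthy persons outside $X$ from the second tape.

The outcomes, $Y$, and $V$ are unchanged when private values are permuted among the infected persons of a tree. By exchangeability, this procedure therefore has the same winning probability as the original trial.

Fix the tapes. A winning $S$ with $|S\cap X|\le\zeta k/2$ is determined by four items.

1. Its members that lie in $X$ or have oversized public sets. There are at most $(n+1)^{\zeta k}$ choices.
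2. The number of its members outside $X$ in each tree. With at most $k$ trees, there are at most $4^k$ choices.
3. The vector $Y$. Items 1 and 2 determine the private sets of the infected persons up to order, and hence $V$. So (16) leaves at most $n^{(I-3\zeta)k}$ choices.
4. Which of the decoder's calls go to infected persons. There are at most $\binom Tk\le(2ek^\tau)^k$ choices.

Indeed, items 1–3 determine the outcomes. Item 4 then lets us answer every call and replay the decoder, which outputs $S$.

There are thus at most $n^{(1-\theta-2\zeta+o(1))k}$ such winning sets, among $\binom nk\ge n^{(1-\theta)k}$ equally likely ones. This proves the claim. All $N$ trials are therefore won with probability $n^{-\Omega(Nk)}$, contradicting (17).

### D. Section wrap up

The measure $\mu$ satisfies (1)–(4) up to $o(1)$. All four integrands are positive at $(2^{-1/2},1/2)$, so adding mass $o(1)$ there makes it feasible. Hence $m/(k\ln n)\ge\sigma(\theta,\tau)-o(1)$, which proves Theorem 2.

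## VI. Solving the Program to Prove Corollary 3

We have $h\le\ln2$ and $Q\le\ln(2)^2$, each with equality only at $q=1/2$. So a feasible measure of mass $\sigma_0$ must be supported on $q=1/2$, and any measure of that mass and support satisfies (1) and (2).

On $q=1/2$ we have $P=a\ln2$, and by (5), $J$ is concave and decreasing in $a$. By Jensen's inequality, the measure that maximizes $\int J$ subject to (3) is a single atom at
$$a_0:=\frac{\theta}{2\sigma_0\ln2}.$$
Thus $\sigma=\sigma_0$ if and only if
$$\theta\tau\ge1-\theta-\sigma_0\,J(e^{-a_0},1/2).\tag{18}$$

For $\theta\ge\theta_0$, we have $\sigma_0=\theta/\ln(2)^2$ and $a_0=\ln(2)/2$. Then (18) reads $\tau\ge1/\theta-1/\theta_1$, which proves (a) and (b).

For $\theta\le\theta_0$, we have $\sigma_0=(1-\theta)/\ln2$ and $a_0=\theta/(2-2\theta)$. By (5), (18) reads
$$\tau\ge\frac1{2a_0\ln2}\int_0^{a_0}\iota(s)\,ds.$$
Since $\iota$ increases strictly from $\ln2$, the right side exceeds $1/2$ and increases with $\theta$. At $\theta_0$ it equals $1/\theta_0-1/\theta_1\approx0.5527$. This proves (c). ∎

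The upper bounds in Table II also come from a single atom with $q=1/2$, with $a$ chosen to minimize the mass.
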